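# Logarithmically Slow Directional Convergence in Two-Homogeneous Neural Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Kumar and Haupt (2024) proved that the weights of a two-homogeneous network, trained by gradient flow from an initialization of small scale $\delta$, either shrink or approach a Karush-Kuhn-Tucker (KKT) direction of the neural correlation function before leaving the origin. For two-layer ReLU networks, the error is known to be a power of $\delta$ under suitable assumptions. This paper shows that no such rate holds in the wider class, even for generic data. If a single ReLU is applied to the output of a ten-neuron network, the error is of order $(\ln(1/\delta))^{-1/2}$ on an open set of datasets, each with an open set of initial directions. With two neurons in the second layer and $2m+1$ in the first, it can be of order $(\ln(1/\delta))^{-1/(2^m-2)}$. An upper bound for all ReLU networks with two trainable layers shows that this exponent is the worst possible, up to replacing $m$ by a polynomial in the number of weights.

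## 1 Introduction

When a homogeneous network is initialized near the origin, its weights rotate long before the loss begins to fall. Maennel et al. (2018) described this for two-layer ReLU networks. Kumar and Haupt (2024) proved it for two-homogeneous networks, a class that includes every ReLU network with exactly two trainable layers. Their theorem achieves any accuracy $\epsilon$ once $\delta$ is below a threshold, which they do not quantify.

The size of this threshold determines whether alignment can be seen at realistic scales. Existing quantitative results suggest that it is polynomial in $\epsilon$. Boursier and Flammarion (2025) obtain such a rate for the neurons of two-layer ReLU networks on generic data, and Tsoy and Konstantinov (2024) obtain one for a smoothed ReLU. Kumar and Haupt (2025) obtain polynomial error bounds for two-homogeneous networks with locally Lipschitz gradients, assuming that the limiting KKT point is nondegenerate. It is therefore natural to expect a polynomial rate throughout the two-homogeneous class, at least for almost every dataset. We show that this expectation is false.

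## 2 Our Contributions

Let $\sigma(t)=\max(t,0)$. Our lower bounds use one of the motivating architectures of Kumar and Haupt (2024),
$$\mathcal H(x;W_1,W_2)=\mathbf 1^\top\sigma(W_2\,\sigma(W_1x)).\tag{1}$$
The table gives the initialization scale for reaching accuracy $\epsilon$. The number of trainable weights is $k$, and constants may depend on the network and the data.

| Network | Data | Initialization scale |
|---|---|---|
| Two-layer ReLU, or single-layer squared ReLU | all | $\delta\le\epsilon^{C}$ suffices |
| (1), one second-layer neuron | an open set | $\delta\le\exp(-c\epsilon^{-2})$ is necessary |
| (1), two second-layer neurons | one dataset per width | $\delta\le\exp(-c\epsilon^{-2^{\Omega(k)}})$ is necessary |
| Any ReLU network with two trainable layers | all | $\delta\le\exp(-C\epsilon^{-2^{\mathrm{poly}(k)}})$ suffices |

The initializations in both lower bounds satisfy every hypothesis of Kumar and Haupt (2024, Theorem 5.1), including the non-branching condition. The bounds concern the training trajectory itself and hold at all times, so a better stopping time does not help.

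The closest mechanism in earlier work is the failure of strict complementarity. Ouyang et al. (2024) show that it changes the Kurdyka-Łojasiewicz exponent from $1/2$ to $3/4$ in Hadamard parametrizations. Strict complementarity is generic under arbitrary linear perturbations of a semialgebraic objective (Drusvyatskiy et al., 2016). The new point in our first example is that its failure survives every small perturbation of the inputs and labels.

Our second example realizes, inside a network, the repeated squaring that gives large Łojasiewicz exponents for polynomial systems (Kollár, 1999; Sturm, 2000). The dynamical analysis uses Łojasiewicz's length argument and a normal form of the kind studied by Lewis (2002).

## 3 Preliminaries

We write $\|\cdot\|$ for the Euclidean norm, $\mathcal S$ for the unit sphere of $\mathbb R^k$, and $\partial$ for the Clarke subdifferential. The positive constants $c,C$ may change from line to line. They never depend on $\delta$, on time, or on the choice of solution of a differential inclusion.

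Let $F$ be locally Lipschitz and definable in an o-minimal structure. Along any absolutely continuous curve $w(t)$, for almost every $t$,
$$\tfrac{d}{dt}F(w)=\langle v,\dot w\rangle\quad\text{for all }v\in\partial F(w)$$
(Davis et al., 2020). In particular, $F$ is monotone along its gradient flows.

If $F$ is also two-homogeneous, then $\partial F$ is one-homogeneous, and Euler's identity $\langle v,w\rangle=2F(w)$ holds for $v\in\partial F(w)$. For $\theta\in\mathcal S$, the tangential subgradients form the set
$$D_F(\theta)=\partial F(\theta)-2F(\theta)\theta .$$
The KKT points of $\max_{\mathcal S}F$ are the points with $0\in D_F(\theta)$.

## 4 Problem Setup

Given data $(x_i,y_i)_{i=1}^n$, define the loss and the neural correlation function (NCF) by
$$L(w)=\sum_i\ell(\mathcal H(x_i;w),y_i),\qquad \mathcal N(w)=\sum_i y_i\mathcal H(x_i;w).$$
Here $\ell(\hat y,y)$ is either $\frac12(\hat y-y)^2$ or $2\ln(1+e^{-\hat yy})$. The factor $2$ only rescales time. Training is the gradient flow
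$$\dot w\in-\partial L(w),\qquad w(0)=\delta w_0,\quad w_0\in\mathcal S.\tag{2}$$
The *NCF flow* is $\dot w\in\partial\mathcal N(w)$. The direction $w_0$ is *non-branching* if the NCF flow from $w_0$ is unique.

Write $\theta=w/\|w\|$ and $\rho=\|w\|^2$. Let $\mathcal K$ be the set of all KKT points of $\max_{\mathcal S}\mathcal N$, of any sign. The *alignment error* of a solution of (2) is
$$\mathcal E=\inf_{t\ge0}\big[\operatorname{dist}(\theta(t),\mathcal K)+\rho(t)\big].$$
It is small exactly when, at some time, the weights are both small and nearly parallel to a KKT point. In its aligned alternative, Theorem 5.1 of Kumar and Haupt (2024) gives $\mathcal E\to0$ as $\delta\to0$.

**Definition 4.1.** A direction $w_0$ is *slow with exponent $\gamma$* if it is non-branching, its NCF flow converges in direction to a KKT point of positive value, and every solution of (2) with sufficiently small $\delta$ satisfies
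$$c\,(\ln(1/\delta))^{-1/\gamma}\le\mathcal E\le C\,(\ln(1/\delta))^{-1/\gamma}.$$

Both losses are convex in $\hat y$ and satisfy $|\partial_{\hat y}\ell(\hat y,y)+y|\le C|\hat y|$. Hence
$$0\le L(w)-L(0)+\mathcal N(w)\le C\|w\|^4,\tag{3}$$
and the subgradients of $L+\mathcal N$ have norm at most $C_0\|w\|^3$ for some $C_0>0$. Both (2) and the NCF flow therefore satisfy, with $F=\mathcal N$,
$$\operatorname{dist}(\dot w,\partial F(w))\le C_0\|w\|^3.\tag{4}$$

By Grönwall's inequality, a solution of (4) never reaches the origin. In polar coordinates, for almost every $t$ there is $\zeta\in D_F(\theta)$ with
$$\|\dot\theta-\zeta\|\le C_0\rho,\qquad |\dot\rho/\rho-4F(\theta)|\le2C_0\rho,\tag{5}$$
$$\tfrac{d}{dt}F(\theta)=\langle\zeta,\dot\theta\rangle\ge\tfrac12\big(\|\dot\theta\|^2+\|\zeta\|^2-C_0^2\rho^2\big).\tag{6}$$

## 5 Main Results

### 5.1 Slow Convergence on an Open Set of Datasets

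**Theorem 5.1.** *Let $\mathcal H(x;w)=\sigma\big(\sum_{j=0}^9a_j\sigma(u_j^\top x)\big)$ with $x\in\mathbb R^5$. There is a nonempty open set of datasets in $(\mathbb R^5\times\mathbb R)^{66}$, each of which has a nonempty open set of directions $w_0\in\mathcal S$ that are slow with exponent $2$. This set includes datasets with labels in $\{-1,1\}$.*

Thus $\mathcal E\le\epsilon$ requires $\delta\le\exp(-c/\epsilon^2)$. Assuming that the data are drawn from a density does not exclude this, and a Gaussian initial direction is slow with positive probability. Without the outer ReLU, Theorem 5.4 below gives a polynomial rate on every dataset.

#### 5.1.1 Proof Sketch of Theorem 5.1

Put $z_j=a_ju_j$. When $|a_j|=\|u_j\|$ for all $j$, we have $\|w\|^2=2\sum_j\|z_j\|$. Consider four neurons with
$$z_0=0,\qquad z_1=-e_1,\qquad z_2=e_2,\qquad z_3=-e_2,$$
where neuron $0$ is about to grow in the direction $e_1$. Each input activates exactly one of the neurons $0,1$ and exactly one of the neurons $2,3$.

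For small $t>0$, adding $te_1$ to $z_0,z_1$ and subtracting it from $z_2,z_3$ therefore changes no training output. It changes $\sum_j\|z_j\|$ by only $2\sqrt{1+t^2}-2$, while the weights of neuron $0$ move by order $\sqrt t$. The NCF on the sphere is consequently flat to fourth order in this direction.

The difficulty is to keep neurons $2$ and $3$ exactly opposite when the data move. We use six more neurons to make the input of the outer ReLU vanish on four open cones. Negatively labeled points in these cones enforce the identity $2z_0+z_2+z_3=0$, whose coefficients do not depend on the positions of those points.

The next definition isolates the geometry shared by our two examples.

**Definition 5.1.** Let $p\ge4$ be even. A function $F$ has a *flat maximum of order $p$* at $\theta_*\in\mathcal S$ if
$$F(w)=\lambda\|w\|^2-Q(w)-\sum_i\max\big(c_i^+g_i(w),-c_i^-g_i(w)\big).\tag{7}$$
Here $\lambda,c_i^\pm>0$, the functions $Q$ and $g_i$ are finitely many quadratic forms vanishing at $\theta_*$, and $Q$ is positive semidefinite. With $g=(g_i)_i$, we also require:

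- **(F1)** The vectors $\nabla g_i(\theta_*)$ are linearly independent.
- **(F2)** $\ker Q\cap\ker Dg(\theta_*)=\operatorname{span}\{\theta_*,\xi\}$ for a unit vector $\xi\perp\theta_*$.
- **(F3)** $|\langle\pi,\xi\rangle|^{p/2}\le C\|g(\pi)\|$ for $\pi\in\ker Q$ near $\theta_*$. Moreover, $\ker Q$ contains a curve $\pi(s)=\theta_*+s\xi+O(s^2)$ with $g(\pi(s))=O(|s|^{p/2})$.

By homogeneity, these conditions can be checked at any positive multiple of $\theta_*$.

**Lemma 5.2.** *Let $F$ have a flat maximum of order $p$ at $\theta_*$. Fix a sufficiently small $R>0$ and then a sufficiently small $r>0$. For a trajectory, let $\tau$ be the first time at which $\rho=r$ or $\|\theta-\theta_*\|=R$.*

*There is an open set $\Omega\subset\mathcal S$, containing a curve $\theta_*+s\xi+O(s^2)$ for all small $s>0$, with the following property. Let $w_0\in\Omega$ and $c_1\in(0,1)$. Suppose that every solution of (2) or of the NCF flow from $\delta w_0$, with $\delta^2<r$, satisfies*

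$(\star)$ *for each $t<\tau$, $\mathcal N=F$ on a neighborhood of $\theta(t)$ containing the ball of radius $c_1|\langle\theta(t),\xi\rangle|$ about $\theta(t)$.*

*Then $w_0$ is slow with exponent $p-2$.*

The direction approaches $\theta_*$ at rate $t^{-1/(p-2)}$, whereas the norm grows exponentially. Only a time of order $\ln(1/\delta)$ is therefore available for alignment. Appendix A proves the lemma, and Appendix B proves the theorem.

### 5.2 Exponents That Grow Exponentially with the Width

**Theorem 5.3.** *Let $m\ge2$ and $h=2m+1$. Consider (1) with $W_1\in\mathbb R^{h\times8}$ and $W_2\in\mathbb R^{2\times h}$. There is a dataset of at most $18h$ points for which a nonempty open set of directions is slow with exponent $2^m-2$.*

This network has $k=20m+10$ weights. Each additional pair of neurons squares the deviation passed on by the previous pair. Only the deviation at the end of this chain is penalized by $Q$. The proof is in Appendix C.

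### 5.3 Upper Bounds

**Theorem 5.4.** *Fix a network and a dataset. The following bounds hold for all sufficiently small $\delta$, all $w_0\in\mathcal S$, and all solutions of (2).*

*(a) If $\mathcal H=\sum_ja_j\sigma(u_j^\top x)$ or $\mathcal H=\sum_j\pm\sigma(u_j^\top x)^2$, then $\mathcal E\le C\delta^c$.*

*(b) If $\mathcal H$ is a bias-free feedforward ReLU network with exactly two trainable layers and $k$ trainable weights, then $\mathcal E\le C(\ln(1/\delta))^{-1/\gamma}$, where $\gamma\le2^{k^{O(1)}}$ depends only on $k$.*

By Theorem 5.3 and part (b), the best exponent valid for all such networks with at most $k$ weights lies between $2^{\Omega(k)}$ and $2^{k^{O(1)}}$. The proof, in Appendix D, combines (6) with standard error-bound techniques.

## 6 Conclusions and Future Directions

Two-homogeneity guarantees early directional convergence, but a polynomial rate needs more structure. The two separable architectures in Theorem 5.4(a) have that structure. One additional ReLU can remove it on an open set of datasets.

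The constructions are local, and we give no lower bound on the probability of a slow initial direction. We also do not know whether exponents larger than $2$ can persist on open sets of datasets, since Theorem 5.3 uses an exact choice of labels. Finally, it would be interesting to improve the exponent in Theorem 5.4(b) to $2^{O(k)}$.

## Appendix A: Dynamics Near a Flat Maximum

Throughout this appendix, $\Gamma=\lambda-F$ on $\mathcal S$.

### A.1 A Normal Form

**Lemma A.1.** *Near $\theta_*$, the sphere has analytic coordinates $(s,\eta,g)$ centered at $\theta_*$, with $s$ scalar, such that $\Gamma=s^p+\|\eta\|^2$ when $g=0$. Moreover, for some $c_2>0$ and all $\zeta\in D_F(\theta)$,*
$$\Gamma\ge s^p+\|\eta\|^2+c\|g\|,\tag{8}$$
$$\|\zeta\|^2\ge c(\Gamma-s^p),\qquad\|\zeta\|^2\ge c\,\Gamma^{2-2/p},\tag{9}$$
$$\theta=\theta_*+c_2s\xi+O(s^2+\|\eta\|+\|g\|).\tag{10}$$

*Proof.* Euler's identity gives $\nabla g_i(\theta_*)\perp\theta_*$. By (F1), the set $M=\mathcal S\cap\{g=0\}$ is therefore an analytic manifold near $\theta_*$.

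Since $\nabla Q(\theta_*)=0$, the Hessian of $Q|_M$ at $\theta_*$ is the restriction of $2Q$ to the tangent space. By (F2), its kernel is spanned by $\xi$. The analytic splitting lemma (the Morse lemma with a parameter) gives coordinates on $M$ in which
$$Q|_M=\varphi(s)+\|\eta\|^2,$$
with the $s$-axis tangent to $\xi$.

We show that $\varphi$ vanishes to order exactly $p$. Let $\theta$ lie on the $s$-axis, and let $\pi$ be its orthogonal projection onto $\ker Q$. Then $\|\theta-\pi\|\le C\sqrt{\varphi(s)}$, so $\|g(\pi)\|\le C\sqrt{\varphi(s)}$. Also $|\langle\pi,\xi\rangle|=|\langle\theta,\xi\rangle|\ge c|s|$. Thus (F3) gives $\varphi(s)\ge cs^p$.

Conversely, by (F1), the point $\pi(t)$ in (F3) is within $O(|t|^{p/2})$ of the cone $\{g=0\}$. Normalizing a nearest point gives a point of $M$ at which $Q=O(t^p)$ and $|s|$ is comparable to $|t|$. So the order is $p$.

After an analytic change of $s$, we have $\varphi(s)=s^p$, with the positive $s$-axis pointing along $\xi$. Extend $(s,\eta)$ off $M$ and adjoin $g$ to obtain a chart. This proves (10).

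In this chart, $\partial Q/\partial g_i$ vanishes at $\theta_*$. On a small neighborhood, the last term of (7) therefore dominates the dependence of $Q$ on $g$. This gives (8).

Finally, $-\zeta$ is the spherical gradient of $Q+\sum_im_ig_i$ for some constants $m_i\in[-c_i^-,c_i^+]$, where $m_i$ is an endpoint if $g_i\ne0$. If some $g_i\neq0$, the derivative in that coordinate is bounded away from zero. Then $\|\zeta\|\ge c$, and (9) holds. If $g=0$, the derivatives in $(s,\eta)$ give $\|\zeta\|^2\ge c(s^{2p-2}+\|\eta\|^2)$, which again implies (9). ∎

In particular, $\theta_*$ is the only KKT point of $F$ in this neighborhood.

### A.2 Proof of Lemma 5.2

Take $R$ so small that Lemma A.1 applies and $F\ge3\lambda/4$ within distance $R$ of $\theta_*$ on $\mathcal S$. Take $r\le1$ with $2C_0r\le\lambda$. For a small $s_1>0$, define in this chart
$$\Omega=\{0<s<s_1,\ \Gamma<2s^p\}.$$
This open set contains an initial segment of the positive $s$-axis. By (8), it lies within $Cs_1$ of $\theta_*$.

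By $(\star)$ and homogeneity, each trajectory in the lemma satisfies (4) for $F$ on $[0,\tau)$. Equation (5) then gives
$$2\lambda\le\dot\rho/\rho\le5\lambda,\qquad \tau\le\lambda^{-1}\ln(1/\delta).\tag{11}$$
Put $V=\Gamma-A\rho^2$ with $A=C_0^2/(8\lambda)$. By (6) and (11),
$$\dot V\le-\tfrac12\big(\|\dot\theta\|^2+\|\zeta\|^2\big)\le-\|\dot\theta\|\,\|\zeta\|.\tag{12}$$
Let $t_0$ be the first time at which $V\le0$, or $\tau$ if there is none.

**Step 1: confinement and the upper rate.** Before $t_0$, we have $0<V\le\Gamma$. Thus (9) and (12) give
$$-\dot V\ge c\|\dot\theta\|V^{1-1/p},\qquad-\dot V\ge cV^{2-2/p}.$$
The first inequality bounds the length of $\theta$ on $[0,t_0]$ by $Cs_1$. The second gives $V(t)\le Ct^{-p/(p-2)}$, which trivially remains true after $t_0$.

For $t_0<t\le\tau$, equation (12) and $V\ge-A\rho^2$ give $\int_{t_0}^t\|\dot\theta\|^2\le2A\rho(t)^2$. Split $[t_0,t]$ into intervals of length at most one, ending at $t,t-1,\dots$. Applying this bound and Cauchy-Schwarz on each interval yields
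$$\int_{t_0}^t\|\dot\theta\|\le\sqrt{2A}\,\rho(t)\sum_{j\ge0}e^{-2\lambda j}\le C\rho(t).\tag{13}$$

Hence $\|\theta-\theta_*\|\le C(s_1+r)\le R/2$ for small $s_1$ and $r$. It follows that $\rho(\tau)=r$. Since $\|\theta-\theta_*\|^p\le C\Gamma$ by (8), we also obtain
$$\|\theta(t)-\theta_*\|\le C\big(t^{-1/(p-2)}+\rho(t)^{2/p}\big).\tag{14}$$

**Step 2: the inequality $V\le2s^p$ is preserved.** Whenever $V\ge2s^p$, equation (9) gives $\|\zeta\|\ge c|s|^{p/2}$. At almost every such time,
$$\Big|\tfrac{d}{dt}(2s^p)\Big|\le C|s|^{p/2-1}\|\zeta\|\,\|\dot\theta\|\le\|\zeta\|\,\|\dot\theta\|,$$
provided that $R$ is small. By (12), the function $V-2s^p$ cannot increase where it is nonnegative. It starts negative, so $V\le2s^p$ on $[0,\tau]$.

**Step 3: the lower rate.** Let $t_1\le t\le\tau$. Use (12), Step 2 and Cauchy-Schwarz before $t_0$, and (13) afterwards. For some constant $B$, this gives
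$$|s(t)-s(t_1)|\le B\big(|s(t_1)|^{p/2}\sqrt t+\rho(t)\big).$$

Put $\epsilon=|s(t)|+\rho(t)$. If $(B+2)\epsilon\ge s(0)$, then $\epsilon$ is bounded below by a constant. Otherwise, choose $t_1\le t$ with $|s(t_1)|=(B+2)\epsilon$. The last display gives
$$\epsilon\le B\big((B+2)\epsilon\big)^{p/2}\sqrt t.$$
In both cases, $\epsilon\ge c(1+t)^{-1/(p-2)}$.

Step 2 and (8) give $\|\eta\|+\|g\|\le C(s^2+\rho)$. By (10), we then have $|s|\le C(|\langle\theta,\xi\rangle|+\rho)$. Therefore
$$|\langle\theta(t),\xi\rangle|+\rho(t)\ge c(1+t)^{-1/(p-2)}\qquad(t\le\tau).\tag{15}$$

**Step 4: the NCF flow.** Multiplying an NCF trajectory from $w_0$ by $\delta$ gives one from $\delta w_0$. By (11) and $\rho(\tau)=r$, we have $\tau\to\infty$ as $\delta\to0$. So every NCF trajectory from $w_0$ solves $\dot w\in\partial F(w)$ for all time.

By (7), the function $C\|w\|^2-F(w)$ is convex for large $C$. Monotonicity of its subdifferential and Grönwall's inequality show that the trajectory is unique.

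Letting $\delta\to0$ in (14) shows that $\theta(t)\to\theta_*$. Along the NCF flow, $\frac{d}{dt}\mathcal N(\theta)=\|\zeta\|^2$, so $\zeta\to0$ along a sequence of times tending to infinity. The graph of $D_{\mathcal N}$ is closed. Thus $\theta_*\in\mathcal K$, with value $\lambda>0$.

**Step 5: the alignment error.** Consider a solution of (2). For $t<\tau$, the open ball in $(\star)$ excludes $\theta_*$ and lies within distance $R$ of it. By Lemma A.1, this ball contains no point of $\mathcal K$. Equations (11) and (15) give
$$\operatorname{dist}(\theta(t),\mathcal K)+\rho(t)\ge c(\ln(1/\delta))^{-1/(p-2)}.$$

For $t\ge\tau$, monotonicity of the loss and (3) give
$$L(0)-C\rho(t)\le L(w(t))\le L(w(\tau))\le L(0)-\lambda r/2,$$
when $r$ is small. So $\rho(t)$ is bounded below by a constant. This proves the lower bound on $\mathcal E$.

For the upper bound, take the time $t<\tau$ at which $\rho(t)=\delta$. By (11), $t\ge\ln(1/\delta)/(5\lambda)$. Now apply (14). ∎

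## Appendix B: Proof of Theorem 5.1

### B.1 The Reference Network and Dataset

Write $f(x;w)=\sum_ja_j\sigma(u_j^\top x)$ and $z_j=a_ju_j$. Define reference weights $w_*$ by $(a_0,u_0)=0$, by $|a_j|=\|u_j\|$ for $j\ge1$, and by
$$f(x;w_*)=\sigma(-x^{(1)})+\sigma(x^{(2)})+\sigma(-x^{(2)})+\sum_{l=1}^3\Big[\sigma\big(x^{(2+l)}+\tfrac{\nu_l}2x^{(2)}\big)-\sigma\big(x^{(2+l)}-\tfrac{\nu_l}2x^{(2)}\big)\Big].$$
Here $(\nu_1,\nu_2,\nu_3)=(-1,-1,1)$, and neurons $1,\dots,9$ are numbered in the order written. The $l$-th bracket is $\nu_lx^{(2)}$ when both of its neurons are active, and zero when neither is.

We use only inputs at which none of these nine neurons has zero preactivation. The *pattern* $S(x)$ consists of the active neurons, together with the index $0$ if $x^{(1)}>0$. The indicator vector of every pattern lies in the nine-dimensional space
$$\mathcal T=\{t\in\mathbb R^{10}:t_0+t_1=t_2+t_3\}.$$

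**Inputs with $f=0$.** The function $f(\cdot;w_*)$ vanishes on the four nonempty open cones with patterns
$$S_1=\{0,2,4,5\},\quad S_2=\{0,2,6,7\},\quad S_3=\{0,3,8,9\},\quad S_4=\{0,2,4,5,6,7,8,9\}.$$
Choose five linearly independent inputs in each cone. Add the input $(-1,1,1,1,-1)$, which has pattern $\{1,2,4,5,6,7\}$ and also has $f=0$. Let $I_0$ index these $21$ inputs. With $Z_l=\sum_{j\in S_l}z_j$, we have the identity
$$Z_1+Z_2+Z_3-Z_4=2z_0+z_2+z_3.\tag{16}$$

**Inputs with $f>0$.** Start from the pattern $\{1,2\}$. Raising $x^{(3)},x^{(4)},x^{(5)}$ in turn activates the neurons $4,\dots,9$ one at a time, in some order. This gives seven patterns, each of which occurs with $f>0$ when $x^{(1)}$ is very negative. The patterns $\{1,3\}$ and $\{0,2\}$ also occur with $f>0$.

The indicator vectors of these nine patterns form a basis of $\mathcal T$. For each pattern, choose five linearly independent inputs with $f>0$. Let $I_+$ index these $45$ inputs.

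**Labels.** Choose $b\in(0,1/2)$ so that every vector within $2b$ of $e_1$ has the same strict signs as $e_1$ on all $66$ inputs, also after small perturbations of those inputs. For $i\in I_0$, set $y_i=-\kappa$, where
$$0<\kappa\sum_{i\in I_0}\|x_i\|<b.\tag{17}$$

Given multipliers $\mu_i$ for $i\in I_0$, and with $\mu_i=1$ for $i\in I_+$, define
$$q_j=\sum_{i:\,j\in S(x_i)}\mu_iy_ix_i.$$
For all multipliers and all data with these patterns,
$$q_0+q_1=q_2+q_3.\tag{18}$$

Set $\mu_i=1/2$ on $I_0$. By the basis property, the labels on $I_+$ can produce any family $(q_j)$ satisfying (18). Choose them so that $q_0=e_1$ and $q_j=z_j(w_*)/\|z_j(w_*)\|$ for $j\ge1$. This is allowed because $q_1=-e_1$ and $q_3=-q_2$.

### B.2 The Flat Maximum Survives Perturbation

For data near this reference dataset, keep the patterns fixed and define
$$f_i(w)=x_i^\top\sum_{j\in S(x_i)}z_j,\qquad F=\sum_{i\in I_+}y_if_i+\sum_{i\in I_0}y_i\sigma(f_i),\qquad g=(f_i)_{i\in I_0}.$$
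We have $\sigma(t)-\mu t=\max((1-\mu)t,-\mu t)$, and $y_i<0$ on $I_0$. Hence, for $\lambda>0$ and $\mu_i\in(0,1)$ on $I_0$, the function $F$ has the form (7) with
$$Q(w)=\lambda\|w\|^2-\sum_ja_jq_j^\top u_j.$$
If $\|q_j\|=2\lambda$ for all $j$, then, with $\hat q_j=q_j/(2\lambda)$,
$$Q(w)=\lambda\sum_j\|u_j-a_j\hat q_j\|^2.\tag{19}$$
At the reference data, this holds with $\lambda=1/2$, and $Q(w_*)=0$.

We first delete neuron $0$ and check two facts at the reference data.

*The gradients $\nabla g_i(w_*)$ are independent.* Each map $(a_j,u_j)\mapsto z_j$ is a submersion, so it suffices to view the $g_i$ as linear functions of $(z_j)_{j\ge1}$. A combination of $Z_1,\dots,Z_4$ that eliminates $z_4,\dots,z_9$ is a multiple of (16), which still involves $z_2+z_3$. Thus the first twenty functions are independent. The last function is the only one involving $z_1$.

*The space $\ker Q\cap\ker Dg(w_*)$ is the line through $w_*$.* A vector of $\ker Q$ multiplies neuron $j$ of $w_*$ by a scalar $t_j$. It changes $z_j$ to first order by $2t_jz_j$. The equations for $Z_1$ and $Z_2$ give $t_4=t_5=t_6=t_7=t_2$. The equation for $Z_3$ gives $t_8=t_9=t_3$. Identity (16) gives $t_2=t_3$, and the last input gives $t_1=t_2$.

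Consider the Lagrange system
$$\nabla Q(\theta)=0,\qquad g(\theta)=0,\qquad\|\theta\|^2=1$$
for the nine remaining neurons, with unknowns $(\theta,\lambda,(\mu_i)_{i\in I_0})$. The two facts show that its constraint gradients are independent and that $Q$ is positive definite on the tangent space. Its Jacobian is therefore invertible at the reference solution.

By the implicit function theorem, every nearby dataset has a nearby solution $(\theta_*,\lambda,\mu)$. For $j\ge1$, this solution satisfies
$$a_jq_j=2\lambda u_j,\qquad q_j^\top u_j=2\lambda a_j,\qquad a_j\ne0.$$
Thus $q_j=2\lambda z_j/\|z_j\|$.

Now restore neuron $0$ with zero weights. The five inputs in each of the four cones are still independent, so $g(\theta_*)=0$ forces $Z_1=\dots=Z_4=0$. By (16), $z_3=-z_2$, and hence $q_3=-q_2$. Identity (18) then gives
$$q_0=-q_1,\qquad\|q_0\|=2\lambda.$$
So (19) holds exactly, with all ten neurons, for every nearby dataset.

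It remains to check Definition 5.1. Both facts above persist by continuity, which gives (F1). The map $Dg(\theta_*)$ does not involve neuron $0$. So (F2) holds with $\xi$ equal to $(1,\hat q_0)/\sqrt2$ on neuron $0$ and zero elsewhere.

For $\pi\in\ker Q$, we have $z_j=a_j^2\hat q_j$. By (16), the vector
$$2a_0^2\hat q_0+(a_2^2-a_3^2)\hat q_2$$
is a linear function of $g(\pi)$. The vectors $\hat q_0$ and $\hat q_2$ are close to $e_1$ and $e_2$, so they are independent. Therefore $\langle\pi,\xi\rangle^2=2a_0^2\le C\|g(\pi)\|$. Also $g(\theta_*+s\xi)=O(s^2)$. This proves (F3) with $p=4$.

### B.3 Neuron 0 Keeps Its Activation Pattern

We now verify $(\star)$. Choose $R$ so that, within distance $2R$ of $\theta_*$, neurons $1,\dots,9$ keep their signs on the data and $f_i>0$ for $i\in I_+$. Let
$$\mathcal P=\{tv:t>0,\ \|v-e_1\|<b\}.$$
This is an open convex cone, and any two of its vectors have positive inner product.

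Restrict the set $\Omega$ of Lemma 5.2 by the open conditions
$$a_0>0,\qquad u_0\in\mathcal P,\qquad\|u_0\|>a_0/2.\tag{20}$$
They hold on the curve $\theta_*+s\xi+O(s^2)$ for small $s>0$, so the restricted set is nonempty.

While (20) holds and $t<\tau$, Clarke's chain rule gives, for either flow,
$$\dot u_0=a_0q(t),\qquad\dot a_0=q(t)^\top u_0,\qquad q(t)=\sum_{i:\,0\in S(x_i)}m_i(t)\big(y_i+O(\rho)\big)x_i.$$
Here $m_i=1$ on $I_+$ and $m_i\in[0,1]$ on $I_0$. At the reference data, (17) gives $\|q(t)-e_1\|<b/2+O(r)$. Hence $q(t)\in\mathcal P$ for nearby data and small $r$.

It follows that $u_0(t)\in u_0(0)+\overline{\mathcal P}\subset\mathcal P$ and that $a_0$ increases. Since $a_0^2-\|u_0\|^2$ is constant, $\|u_0\|^2-a_0^2/4$ also increases. Thus (20) persists until $\tau$.

Now let $u_0$ denote the corresponding component of $\theta(t)$. By (20), $\|u_0\|\ge c|\langle\theta(t),\xi\rangle|$. By the choice of $b$, changing $u_0$ by less than $b\|u_0\|/2$ preserves its signs on the data. This proves $(\star)$, and Lemma 5.2 gives exponent $2$.

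Finally, replacing $(x_i,y_i)$ by $(t_ix_i,y_i/t_i)$ with $t_i>0$ changes neither $\mathcal N$, nor the patterns, nor the vectors $y_ix_i$. The proof therefore applies to all these rescalings, whose union is again open. Rescaling a dataset with nonzero labels gives labels in $\{-1,1\}$. ∎

## Appendix C: Proof of Theorem 5.3

### C.1 The Reference Network

Write $\mathcal H=\sigma(f_1)+\sigma(f_2)$, where $(f_1,f_2)=\sum_{j=1}^ha_j\sigma(u_j^\top x)$, with $a_j\in\mathbb R^2$ and $u_j\in\mathbb R^8$. Let $b_j$ be the unit vector along $(1,j,\dots,j^6,0)$, and let $e=e_8$.

We use the following interpolation property. For any set $J$ of at most three indices, we can prescribe $e^\top x$ and $b_j^\top x$ for $j\in J$, while making $b_j^\top x<0$ for $j\notin J$. Indeed, interpolate the required values by a quadratic polynomial, and then subtract a large multiple of $\prod_{j\in J}(t-j)^2$.

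Call $1,\dots,2m-1$ the *chain neurons*, and call $2m,2m+1$ the *anchors*. Put $n_j=(1,0)^\top$ for chain neurons and $n_j=(-1,1)^\top/\sqrt2$ for anchors. The reference weights $w_*$ are $a_j=n_j$ and $u_j=b_j$.

**Lemma C.1.** *For any matrices $M_j\in\mathbb R^{2\times8}$, there is a dataset of at most $16h$ points whose NCF equals $\sum_ja_j^\top M_ju_j$ near $w_*$.*

*Proof.* These bilinear forms make up a space $\mathcal B$ of dimension $16h$. Call an input *regular* if all its preactivations at $w_*$, in both layers, are nonzero. For regular $x$, the function $\mathcal H(x;\cdot)$ agrees near $w_*$ with an element of $\mathcal B$. It suffices to show that these elements span $\mathcal B$, since labels can serve as the coefficients in a basis.

Fix $j$. Choose an anchor $j'\ne j$ and a chain neuron $j''\ne j$. Use interpolation on $(j,j',j'')$ with the values $(\pm0.1,1,-1)$. This gives two open sets of regular inputs on which $f_1<0<f_2$, and whose first-layer patterns differ only at $j$.

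On each of these open sets, the associated element of $\mathcal B$ depends linearly on $x$. Both linear maps therefore take all of $\mathbb R^8$ into the span. Their difference is $a_{j,2}u_j^\top x$.

The values $(\pm0.1,1,1)$ give $f_1,f_2>0$, because $1-1/\sqrt2>0.1$. The same argument puts $(a_{j,1}+a_{j,2})u_j^\top x$ in the span for every $x$. These forms span $\mathcal B$. ∎

### C.2 The Dataset

Set $M_j=n_jb_j^\top+(0,1)^\top e^\top$ for $j\le2m-2$, and $M_j=n_jb_j^\top$ otherwise. These matrices are partial isometries, so
$$Q(w)=\tfrac12\|w\|^2-\sum_ja_j^\top M_ju_j$$
is positive semidefinite. Consider the subspace
$$a_j=\alpha_jn_j+\beta_j(0,1)^\top,\qquad u_j=\alpha_jb_j+\beta_je,\qquad\beta_{2m}=\beta_{2m+1}=0.\tag{21}$$
The kernel of $Q$ is the part of (21) where $\beta_{2m-1}=0$. The point $w_*$ has $\alpha=\mathbf 1$ and $\beta=0$.

Use interpolation to choose the following inputs. In the first row, $(j,j')$ ranges over $(j,2m)$ for all chain neurons $j$, and over $(1,2m+1)$. In the other rows, $1\le l\le m-1$.

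| Active neurons $J$ | Values $b_j^\top x$ | $e^\top x$ | Form $g_i$ | Restriction of $g_i$ to (21) |
|---|---|---|---|---|
| $j,\ j'$ | $1,\ \sqrt2$ | $0$ | $f_1$ | $\alpha_j^2-\alpha_{j'}^2$ |
| $2l-1,\ 2l$ | $1,\ 1$ | $0$ | $f_2$ | $\sum_{j\in J}\alpha_j\beta_j$ |
| $2l-1,\ 2l,\ 2l+1$ | $1,\ 1,\ 1$ | $1$ | $f_2$ | $\sum_{j\in J}\beta_j(\alpha_j+\beta_j)$ |

At each of these $4m-2$ inputs, the indicated preactivation is a quadratic form $g_i$ near $w_*$ and vanishes at $w_*$. The other second-layer preactivation is positive there.

Give each input the label $-2$. Since $-2\sigma(g_i)=-|g_i|-g_i$, these inputs contribute $-\sum_i|g_i|$ plus an element of $\mathcal B$ to the NCF. By Lemma C.1, at most $16h$ further points make
$$\mathcal N(w)=\tfrac12\|w\|^2-Q(w)-\sum_i|g_i(w)|\qquad\text{near }w_*.\tag{22}$$
The total number of points is at most $18h$.

### C.3 The Order of the Maximum

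On (21), the differentials of the $g_i$ at $w_*$ are
$$2(d\alpha_j-d\alpha_{j'}),\qquad d\beta_{2l-1}+d\beta_{2l},\qquad d\beta_{2l-1}+d\beta_{2l}+d\beta_{2l+1}.$$
The pairs in the first family form a spanning tree, and the other two families form a triangular system. This proves (F1).

On their common kernel, all $d\alpha_j$ are equal, $d\beta_2=-d\beta_1$, and every other $d\beta_j$ is zero. This proves (F2), with $\xi$ in the direction $\beta_1=-\beta_2>0$.

Let $\pi\in\ker Q$ be near $w_*$. Subtracting the second row of the table from the third gives
$$\beta_{2l-1}^2+\beta_{2l}^2\le C\big(|\beta_{2l+1}|+\|g(\pi)\|\big).$$
Start from $\beta_{2m-1}=0$ and apply this inequality for $l=m-1,\dots,1$. We obtain
$$|\beta_1|+|\beta_2|\le C\|g(\pi)\|^{1/2^{m-1}}.$$
This is the first part of (F3) with $p=2^m$.

For the second part, take $\alpha=\mathbf 1$, $\beta_1=s$, $\beta_{2l}=-\beta_{2l-1}$ for $l\le m-1$, and $\beta_{2m-1}=0$. For $l\le m-2$, let $\beta_{2l+1}$ be the small root of
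$$\beta_{2l+1}+\beta_{2l+1}^2=-2\beta_{2l-1}^2.$$
Then $\beta_{2l-1}=O(|s|^{2^{l-1}})$. All the $g_i$ vanish except the last one, which equals $2\beta_{2m-3}^2=O(|s|^{2^{m-1}})$. After rescaling, this is the required curve.

The right side of (22) thus has a flat maximum of order $2^m$ at $w_*/\|w_*\|$. It equals $\mathcal N$ on a full neighborhood of that point, so $(\star)$ holds for small $R$. Lemma 5.2 completes the proof. ∎

## Appendix D: Proof of Theorem 5.4

By (5), there is $T=c\ln(1/\delta)$ such that $\rho\le\delta$ on $[0,T]$. Let
$$\mu=\inf_{t\le T}\operatorname{dist}\big(0,D_{\mathcal N}(\theta(t))\big).$$
By (5) and (6), either $\mu\le2C_0\delta$, or
$$\tfrac{d}{dt}\mathcal N(\theta)\ge\tfrac12\|\zeta\|^2\quad\text{almost everywhere on }[0,T].\tag{23}$$
It remains to bound $\mu$ and to convert a small subgradient into a small distance from $\mathcal K$.

### D.1 Proof of Part (a)

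We use the polyhedral error-bound argument of Hoffman (1952) and Robinson (1981).

The graph of $\partial\mathcal N$ is a finite union of closed polyhedral cones. For squared ReLU networks, this holds because $\nabla\mathcal N$ is continuous and piecewise linear. For two-layer networks, $\mathcal N=\sum_ja_jG(u_j)$ with $G$ piecewise linear, and $\partial\mathcal N$ is the product of the sets $\{G(u_j)\}\times a_j\partial G(u_j)$. On each face of the data's hyperplane arrangement, $\partial G$ is a fixed polytope. Fixing these faces and the signs of the $a_j$, and taking closures, gives the cones.

The set $\Lambda=\mathcal N(\mathcal K)$ is finite. Indeed, $\mathcal K$ has finitely many semialgebraically path-connected components, and the chain rule makes $\mathcal N$ constant on each. We claim that, for all $\theta\in\mathcal S$ and $\zeta\in D_{\mathcal N}(\theta)$,
$$\operatorname{dist}(\theta,\mathcal K)\le C\|\zeta\|,\qquad\operatorname{dist}(\mathcal N(\theta),\Lambda)\le C\|\zeta\|^2.\tag{24}$$

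It suffices to consider small $\zeta$. By compactness, $\mathcal N(\theta)$ is then close to some $\lambda\in\Lambda$. Write $\zeta=v-2\mathcal N(\theta)\theta$ and put $\Delta=\|v-2\lambda\theta\|$. Then
$$\Delta^2=\|\zeta\|^2+4(\mathcal N(\theta)-\lambda)^2,$$
so $\Delta$ is small.

Apply Hoffman's bound in a cone of the graph containing $(\theta,v)$. It gives a point $(\bar w,2\lambda\bar w)$ in that cone with $\|\theta-\bar w\|\le C\Delta$. In particular, $\bar w\neq0$ and $\bar w/\|\bar w\|\in\mathcal K$.

By convexity of the cone, $\mathcal N-\lambda\|\cdot\|^2$ has the subgradient $t(v-2\lambda\theta)$ at $\bar w+t(\theta-\bar w)$ for $t\in[0,1]$. This function vanishes at $\bar w$ by Euler's identity. Integrating along the segment gives $|\mathcal N(\theta)-\lambda|\le C\Delta^2$. Hence $\Delta\le2\|\zeta\|$, and (24) follows.

If (23) holds, then (24) gives
$$\tfrac{d}{dt}\mathcal N(\theta)\ge c\big(\mu^2+\operatorname{dist}(\mathcal N(\theta),\Lambda)\big).$$
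Integrating over the bounded range of $\mathcal N|_{\mathcal S}$ gives $T\le C\ln(2+1/\mu)$. In either case, $\mu\le C\delta^c$. By (24), $\mathcal E\le C\mu+\delta\le C\delta^c$. ∎

### D.2 Proof of Part (b)

Assume $\mathcal K\ne\mathcal S$, since otherwise the claim is immediate. For small $\epsilon>0$, define
$$\psi(\epsilon)=\min\{\|\zeta\|:\theta\in\mathcal S,\ \zeta\in D_{\mathcal N}(\theta),\ \operatorname{dist}(\theta,\mathcal K)\ge\epsilon\}.$$
By compactness, $\psi$ is positive and bounded.

Once all activation signs are fixed, every preactivation is a polynomial of degree at most two in the trainable weights. The graph of $\mathcal N$ is thus a Boolean combination of quadratic equations and inequalities. By Carathéodory's theorem, each Clarke subgradient is a convex combination of $k+1$ limiting gradients. Consequently, the graph of $\psi$ has a first-order description with polynomials of bounded degree and a bounded number of quantifier blocks, each containing $O(k^2)$ variables.

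We use the following form of quantifier elimination (Basu et al., 2006, Theorem 14.16). A formula with degrees at most $d$ and quantifier blocks of sizes $k_1,\dots,k_\omega$ is equivalent to a quantifier-free formula with degrees at most $d^{O(k_1)\cdots O(k_\omega)}$. This degree bound does not depend on the coefficients or on the number of polynomials.

The graph of $\psi$ has empty interior. Each of its points is therefore a zero of one of finitely many nonzero polynomials of degree at most $\gamma_0=2^{k^{O(1)}}$. Write such a polynomial as
$$\psi^j\big(P_0(\epsilon)+\psi P_1(\epsilon,\psi)\big),\qquad P_0\not\equiv0.$$
At a zero with $\psi>0$, we have $|P_0(\epsilon)|\le C\psi$. Thus $\psi(\epsilon)\ge c\epsilon^{\gamma_0}$ for small $\epsilon$, and so
$$\operatorname{dist}(\theta,\mathcal K)\le C\|\zeta\|^{1/\gamma_0}.$$

Finally, either $\mu\le2C_0\delta$, or (23) gives $\mu^2T\le C$. In both cases,
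$$\mathcal E\le C\mu^{1/\gamma_0}+\delta\le C(\ln(1/\delta))^{-1/(2\gamma_0)}.$$
This proves the claim with $\gamma=2\gamma_0$. ∎
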